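# The computational price of optimality conditions without constraint qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how sharp a necessary optimality condition can be if it must be checked efficiently at a given point. For analytic programs with $p$ inequality constraints, we introduce a condition that holds at every local minimizer and implies KKT under the local error bound. It is decided by at most $p+1$ linear programs attached to successive implicit arcs. For polynomial programs with rational data, a version of it requires polynomially many exact arithmetic operations. In the bit model, a polynomial-time necessary condition of this strength exists if and only if the sign problem PosSLP is in P.

In contrast, every necessary condition that implies the Approximate Gradient Projection (AGP) property, or only approximate KKT, is at least as hard as the Sink-of-Verifiable-Line problem, even for polynomials of bounded degree. So no such condition can be checked in polynomial time if subexponentially secure indistinguishability obfuscation and injective one-way functions exist. Implying KKT under Abadie's qualification costs exactly as much as deciding the existential theory of the reals.

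**Keywords.** Optimality conditions, constraint qualifications, error bounds, computational complexity.

**AMS:** 90C30, 90C46, 90C60

## 1 Introduction

A necessary optimality condition is a device for discarding points that are not minimizers. It should discard many of them, and it should be easy to apply. The Fritz-John conditions are easy to apply, since they reduce to linear programming. However, they accept every feasible point at which the Mangasarian-Fromovitz constraint qualification fails.

Martínez and Svaiter [20] addressed this weakness with the AGP property, and asked for other sharp approximations to the set of minimizers. Many have been found since, among them the approximate, complementary approximate and positive approximate KKT conditions [5, 6, 10]. The first of these, AKKT, is implied by the others and by AGP. The strength of such a condition is measured by the constraint qualifications under which it implies KKT [9]. For AKKT, the weakest such qualification is the cone-continuity property (CCP) [8].

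All these conditions assert that a certain sequence exists. This makes them good stopping criteria when an algorithm supplies the sequence. It does not say how to decide whether a given point satisfies them. One may hope that the difficulty lies only in the definitions, and that some equally sharp condition is as easy to check as Fritz-John.

Known hardness results do not settle this. They concern the recognition of particular properties, such as local minimality [3, 22], or the search for stationary points [15, 18]. Hardness of one necessary condition does not pass to the sharper ones, as an example in Section 3 illustrates. We therefore consider all necessary conditions at once and ask, for a given constraint qualification, what the cheapest one that implies KKT under it costs.

Our first result is that Fritz-John can be sharpened a great deal at a moderate cost. For analytic data we give a condition that implies KKT under the local error bound. Hence it does so under quasinormality [21] and under the constant rank and constant positive linear dependence qualifications [7]. For polynomial data with rational coefficients, the price of this strength is exactly PosSLP, the problem of deciding the sign of an integer given by an arithmetic circuit [4].

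Our second result is that, under a cryptographic hypothesis, no necessary condition that implies AKKT can be checked in polynomial time. This covers AGP and all its refinements, including those not yet proposed. We also show that the reduction cannot be improved to one from an NP-hard problem unless coNP is contained in $\exists\mathbb R$, the class of problems reducible to the existential theory of the reals. For the qualifications of Abadie and Guignard, the price is that whole theory.

The new condition is presented in Section 2, and its cost is determined in Section 3. Section 4 treats conditions as sharp as AGP. Section 5 contains conclusions.

## 2 The necessary condition

We consider the problem

$$\text{Minimize } f(x)\quad\text{subject to}\quad x\in\Omega=\{x\in\mathbb R^n \mid g(x)\le 0\},\tag{1}$$

where $g:\mathbb R^n\to\mathbb R^p$, together with a point $x^*\in\Omega$. An equality constraint is written as two inequalities. This does not affect the notions defined below. The Fritz-John, Mangasarian-Fromovitz and AGP conditions always refer to the original formulation.

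Let $K(x)$ be the convex cone generated by the gradients $\nabla g_i(x)$ with $g_i(x^*)=0$. Let $K^*$ be the set of limits of sequences $\xi^k\in K(x^k)$ with $x^k\to x^*$. We use the following properties of $x^*$:

- **KKT:** $-\nabla f(x^*)\in K(x^*)$.
- **AKKT:** $-\nabla f(x^*)\in K^*$.
- **CCP:** $K^*=K(x^*)$.
- **Error bound (EB):** for some $\kappa$, $\operatorname{dist}(x,\Omega)\le\kappa\|g(x)_+\|$ for all $x$ near $x^*$.

A necessary condition *reaches* a constraint qualification if the two together imply KKT. Thus Fritz-John reaches Mangasarian-Fromovitz, and every necessary condition that implies AKKT reaches CCP.

Write $a_i=\nabla g_i(x^*)$, and let $A_I$ be the matrix with rows $a_i^T$, $i\in I$. A *basis* of $I$ is a subset $B$ that indexes a maximal linearly independent set of these rows. With $A_B^+=A_B^T(A_BA_B^T)^{-1}$, we have

$$A_BA_B^+=\mathrm{Id},\qquad A_I=A_IA_B^+A_B.\tag{2}$$

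In the rest of this section $f$ and $g$ are real analytic near $x^*$.

**Arc test.**

*Step 0.* Find $d$ such that $\nabla f(x^*)^Td=-1$ and $a_i^Td\le0$ for all active $i$. If there is none, accept $x^*$. Otherwise set
$$x(t)=x^*+td,\qquad I=\{i\mid g_i(x^*)=0,\ a_i^Td=0\},\qquad k=1.$$

*Step 1.* Choose a basis $B$ of $I$. Let $\zeta(t)$ be the analytic solution of $g_B(x(t)+A_B^+\zeta)=0$ with $\zeta(0)=0$. Replace $x(t)$ by $x(t)+A_B^+\zeta(t)$. If $B$ is empty, nothing changes.

*Step 2.* If $g_I(x(t))\equiv0$, in particular if $I$ is empty, reject $x^*$. Otherwise redefine $k$ by
$$g_I(x(t))=t^kv+O(t^{k+1}),\qquad v\ne0.$$

*Step 3.* Find $s$ such that
$$v+A_Is\le0.\tag{3}$$
If there is none, accept $x^*$. Otherwise replace $x(t)$ by $x(t)+t^ks$, remove from $I$ the indices for which (3) is strict, and return to Step 1.

The choices of $d$, $B$ and $s$ may follow any fixed rule. Testing optimality along curves is classical; see [13]. The point of Step 1 is that it forces a constraint to leave $I$ in every round. Removing one constraint at a time by solving problems with a fixed matrix recalls the method of Tardos [25].

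**Theorem 1.** *Let $f$ and $g$ be analytic near $x^*\in\Omega$. The arc test ends after at most $p+1$ linear programs. It accepts every local minimizer. If it accepts $x^*$ and EB holds at $x^*$, then $x^*$ is a KKT point.*

*Proof.* Step 1 is well defined by (2) and the implicit function theorem, and $\|\zeta(t)\|=O(\|g_B(x(t))\|)$. We claim that, on each entry to Step 1:

1. $x(t)=x^*+td+O(t^2)$;
2. $g_I(x(t))=O(t^{k+1})$;
3. for $i\notin I$, the first nonzero Taylor coefficient of $g_i(x(t))$ is negative and has order at most $k$.

This is clear after Step 0. If it holds on entry, the correction in Step 1 is $O(t^{k+1})$ and preserves all three properties. So Step 2, if it does not reject, increases $k$. Step 3 changes $g_i(x(t))$ by $t^ka_i^Ts+O(t^{k+1})$ for the new $k$, which gives the three properties for the new $I$.

In Step 3 we have $v_B=0$. If $v+A_Is=0$, then $A_Bs=0$, so $A_Is=0$ by (2), and $v=0$. This is a contradiction. Hence at least one index is removed whenever (3) is solvable, and Step 3 is executed at most $p$ times.

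If the test rejects, then $x(t)$ is feasible for small $t>0$ and $f(x(t))=f(x^*)-t+O(t^2)$. So $x^*$ is not a local minimizer.

Acceptance at Step 0 is equivalent to KKT by Farkas' lemma. It remains to show that (3) is solvable under EB. At Step 3, $\|g(x(t))_+\|=O(t^k)$ as $t\downarrow0$. By EB there are bounded vectors $s(t)$ with $x(t)+t^ks(t)\in\Omega$. Therefore
$$0\ge g_I(x(t)+t^ks(t))=t^k\,[v+A_Is(t)]+O(t^{k+1}).$$
Any limit point of $s(t)$ solves (3). □

Mangasarian-Fromovitz implies EB [23], so we obtain the following.

**Corollary 1.** *Every point accepted by the arc test is a Fritz-John point.*

**Remark.** The test rejects the Fritz-John point $0$ of the problem of minimizing $x$ subject to $x^3\le0$, considered in [20]. It is not comparable with AGP. When $x_2$ is minimized subject to $x_1=0$ and $x_1x_2=0$, the origin satisfies AGP and is rejected. When $x_2$ is minimized subject to $(x_1-x_2^2)^2\le0$, the origin is accepted and does not satisfy AKKT.

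## 3 The price of the error bound

From now on, an *instance* consists of polynomials $f,g_1,\dots,g_p$ with rational coefficients and a rational point $x^*\in\Omega$. Polynomials are given as lists of monomials, with exponents in unary. A *necessary condition* is any set of instances that contains all those in which $x^*$ is a local minimizer. Nothing is assumed about its form.

A *straight-line program* is a sequence of additions, subtractions and multiplications, called gates. PosSLP is the problem of deciding whether the integer computed by such a program from the constant $1$ is positive. It is not known to be in P. A computation with polynomially many exact rational operations and comparisons can be simulated in polynomial time with a PosSLP oracle [4].

The exponents $k$ in the arc test can be exponentially large, so we do not expand the arcs. We evaluate them approximately at one very small $t$. Combining Newton's method with a separation bound in this way goes back to Tiwari [26]. The bound we need follows from effective quantifier elimination [11, Theorem 14.16] and Cauchy's bound on roots.

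**Lemma 1.** *There is a polynomial $\beta$ with the following property. If $Y\subset\mathbb R$ is defined by a prenex formula of length $L$, built from polynomial inequalities with rational coefficients and at most two blocks of quantifiers, then every nonzero boundary point $y$ of $Y$ satisfies*
$$2^{-2^{\beta(L)}}<|y|<2^{2^{\beta(L)}}.$$

Numbers of this size are produced by polynomially many squarings, either in a computation or in an existential formula.

**Theorem 2.**

*(a) Some necessary condition that reaches EB can be decided with polynomially many exact rational operations and comparisons, and hence in polynomial time with a PosSLP oracle.*

*(b) PosSLP reduces in polynomial time to every necessary condition that reaches EB, even on instances with a linear objective and quadratic constraints.*

*Proof.* (a) We use the maximum norm. Perform Step 0, and accept if $x^*$ is a KKT point. Otherwise we have a vector $d$ of polynomial bit length.

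Below, $C\ge1$ denotes numbers of polynomial bit length that are computable from the instance. They do not depend on the round or on the parameters $\delta,t,\tau$. Such numbers bound $\|d\|$, the first and second derivatives of the data on the unit ball around $x^*$, and the reciprocals of the nonzero numbers $|g_i(x^*)|$ and $|a_i^Td|$. By Cramer's rule, $\|A_B^+\|\le C$, and every solvable system $A_Is\le b$ has a solution with $\|s\|\le C\|b\|$.

*Parameters.* By Lemma 1 we can compute $\rho\in(0,1)$ and $\kappa\ge1$ such that:

- if $x^*$ is a local minimizer, it minimizes $f$ on the feasible points within distance $\rho$;
- if EB holds, it holds with constant $\kappa$ on the ball of radius $1/\kappa$.

Choose $\delta>0$, of polynomial bit length, so that $C\delta\le1/8$ for all the constants $C$ below. Put $\varepsilon=\delta^{p+3}$. By repeated squaring, choose $t>0$ with $C\kappa t\le\varepsilon$ and $Ct\le\rho$. Consider the system

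$$\|x-x^*\|\le\rho,\qquad f(x)\le f(x^*)-t/2,\qquad g_i(x)\le\tau\quad(i=1,\dots,p).\tag{4}$$

If $x^*$ is a local minimizer, then by compactness the set of $\tau$ for which (4) is solvable is empty or has a positive minimum. So, by Lemma 1, we can compute $\tau\in(0,\varepsilon)$ for which (4) has no solution if $x^*$ is a local minimizer.

*Algorithm.* Start with $x=x^*+td$ and with $I$ as in Step 0. A round consists of three operations.

(i) Choose a basis $B$ of $I$. Apply a prescribed polynomial number of Newton steps to $g_B(x+A_B^+\zeta)=0$, starting at $\zeta=0$, and update $x$. Let $r=\|g_I(x)\|$, with $r=0$ if $I$ is empty. If $r\le\tau$, stop, rejecting if (4) holds and accepting otherwise.

(ii) By bisection, find $v$ of polynomial bit length with $\|v-g_I(x)/r\|\le\varepsilon$. Find $s$ of least norm such that all components of $z=v+A_Is$ are at most $2\varepsilon$. Replace $x$ by $x+rs$.

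(iii) Choose $j\in\{1,\dots,p+1\}$ such that no component of $z$ lies in $[-\delta^j,-\delta^{j+1})$. Remove from $I$ the indices with $z_i<-\delta^j$.

If an operation is impossible, or if (iii) removes nothing, accept. There are at most $p+1$ rounds, and the linear programs have polynomial bit length. Rejection requires a solution of (4), so every local minimizer is accepted.

*Rejection under EB.* Assume EB. Let $\sigma=\|g_I(x)\|$ at the beginning of a round. Initially $\sigma\le Ct^2$ and $g_i(x)\le-t/C$ for $i\notin I$. We show by induction that:

- each round can be carried out and moves $x$ by at most $C\sigma$;
- each round that does not stop in (i) removes an index and at least halves $\sigma$;
- the constraints outside $I$ remain negative.

As long as this holds, the total displacement from the beginning of any round is at most $C\sigma$. In particular, $x$ stays within $Ct^2$ of $x^*+td$, and the constraints initially outside $I$ remain negative.

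In (i), the Jacobian differs from the identity by at most $Ct$, and the initial residual is at most $\sigma\le Ct^2$. So Newton's method converges quadratically and moves $x$ by at most $C\sigma$. Polynomially many steps give $\|g_B(x)\|\le\tau^2$. Also $r\le C\sigma$.

In (ii), we have $\|g(x)_+\|\le r$. A nearest feasible point $y$ satisfies $\|y-x\|\le\kappa r$ and $\|y-x^*\|\le Ct$. Hence, componentwise,
$$g_I(x)+A_I(y-x)\le g_I(y)+C t\kappa r\le\varepsilon r.$$
So $(y-x)/r$ is feasible for the linear program, and the computed solution satisfies $\|s\|\le C$. After the step,

$$\|g_I(x)/r-z\|\le\varepsilon+Ct\le2\varepsilon.\tag{5}$$

In (iii), the indices that remain satisfy $|z_i|\le\delta^{j+1}$. Suppose that all remain. Since $\|v_B\|\le\tau+\varepsilon\le2\varepsilon$, we get $\|A_Bs\|\le2\delta^2$. By (2), $\|v\|\le\|z\|+\|A_Is\|\le C\delta^2$, which contradicts $\|v\|\ge1-\varepsilon$. So an index is removed.

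By (5), the next value of $\sigma$ is at most $2\delta^{j+1}r\le\sigma/2$, and a removed index satisfies $g_i(x)\le-\delta^jr/2$. Later displacements change $g_i$ by at most $C\delta^{j+1}r$, so it stays negative. This completes the induction.

Thus the algorithm stops in (i) with $\|g(x)_+\|\le\tau$, $\|x-x^*\|\le Ct$ and $f(x)\le f(x^*)-t+Ct^2$. So (4) holds and $x^*$ is rejected.

(b) Replacing the output $N$ of the given program by $2N-1$, we may assume that it is nonzero. Introduce a variable $t$ and a pair of variables $(a,b)$ for each gate. For the constant $1$, impose $(a,b)=(t,t)$. For a product, and for a sum or difference, of two earlier gates impose, respectively,
$$(a,b)=(a'a'',\,b'b''),\qquad (a,b)=(a'b''\pm a''b',\,b'b'').$$
These equations define a polynomial curve. On it, a gate of value $N_j$ has the pair $(N_jt^{e_j},t^{e_j})$ for some $e_j\ge1$.

Minimize $-t$ subject to these equations, $t\ge0$ and $a_{\rm out}\ge0$, and take $x^*=0$. If the output is negative, the origin is the only feasible point. If it is positive, $\Omega$ is the part of the curve with $t\ge0$, so the origin is not a KKT point. In this case EB holds, because forward substitution bounds the distance to the point of the curve with parameter $t_+$ by a constant times the infeasibility. So the condition rejects exactly when the output is positive. □

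**Corollary 2.** *A necessary condition that reaches EB and is decidable in polynomial time exists if and only if PosSLP is in P.*

**Remarks.**

1. The weakest condition that reaches EB is "KKT or not EB". This one is NP-hard. To see it, minimize $x_1$ subject to $0\le y\le\phi(x)$, where $\phi$ is a quartic form. The origin is never a KKT point. If $\phi\ge0$, EB holds. If $\phi(\bar x)<0$, the points $(t\bar x,0)$ have infeasibility of order $t^4$ and distance of order $t$ from $\Omega$, so EB fails. Deciding whether $\phi$ takes a negative value is NP-hard [22]. The arc test avoids this question: it finds either a feasible descent arc or a failure of EB, and it does not matter which when both exist.

2. For the constant rank of the subspace component (CRSC) qualification [7], randomization can replace the oracle. The relevant gradients are identified by linear programming. Their rank is locally constant exactly when it equals their generic rank, which is found by evaluation at a random point. So "KKT or not CRSC" is decidable in randomized polynomial time.

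A further virtue of the strong AGP property is its sufficiency for convex problems [20]. For polynomial data, this can be added at no extra cost by a version of the test of Abrams and Kerzner [2].

**Corollary 3.** *The condition in Theorem 2(a) can be chosen so that it also implies global minimality whenever $f$ and all the $g_i$ are convex.*

*Proof.* We add a second, polynomial-time test. Start with $V=\mathbb R^n$ and with $I$ equal to the active set. While there is a nonzero $\lambda\ge0$ with $A_I^T\lambda\perp V$, choose $i$ with $\lambda_i>0$, remove it from $I$, and replace $V$ by $\{d\in V\mid\nabla g_i(\cdot)^Td\equiv0\}$. At the end, reject if some $d\in V$ satisfies $\nabla f(x^*)^Td<0$ and $A_Id<0$. Such a $d$ is a feasible descent direction, with or without convexity.

In the convex case, the inclusion $\Omega-x^*\subset V$ is preserved. Indeed, $0\ge g_I(y)\ge A_I(y-x^*)$ for $y\in\Omega$, and multiplication by $\lambda$ shows that $g_i$ vanishes on $\Omega$. So the polynomial $g_i$ vanishes on the line through $x^*$ and $y$. By convexity, it is constant on each parallel line.

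At the end, Gordan's theorem gives $d_0\in V$ with $A_Id_0<0$. If $y\in\Omega$ and $f(y)<f(x^*)$, then $y-x^*$ plus a small positive multiple of $d_0$ causes rejection. □

## 4 Conditions as sharp as AGP

An instance of Sink-of-Verifiable-Line (SVL) [1, 14] consists of a binary string $v_0$, an integer $T_0$ written in binary, and Boolean circuits $S$ and $V$. Put $v_{i+1}=S(v_i)$. It is promised that, for $0\le i\le T_0$,
$$V(v,i)=1\iff v=v_i.$$
The task is to find $v_{T_0}$. Bitansky, Paneth and Rosen [14] proved that SVL has no polynomial-time algorithm, even a randomized one, if subexponentially secure indistinguishability obfuscation and injective one-way functions exist.

**Theorem 3.** *There is a polynomial-time algorithm that solves SVL when given an oracle for any necessary condition that reaches CCP. Its queries have a linear objective, constraints of degree at most $31$, and $x^*=0$. In each query, either the origin is an isolated feasible point, or it satisfies CCP and is not an AKKT point.*

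**Corollary 4.** *Unless SVL is solvable in polynomial time, no necessary condition that implies AGP, or merely AKKT, is decidable in polynomial time.*

The main difficulty is that an AKKT sequence may approach $x^*$ through arbitrary infeasible points. So a computation cannot simply be written as a list of constraints, as in Theorem 2(b). We encode it instead in a polynomial of degree six that has no critical points other than its zeros.

Embedding a line in a tube comes from [17, 18], and enforcing gates by weighted squares is used in [15]. Our additional task is to exclude every unwanted critical point in the whole space.

Norms are now Euclidean, and $C$ again denotes computable numbers of polynomial bit length. Let $\theta(x)=3x^2-2x^3$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. Its derivative is Lipschitz, and $0\le\theta'\le3/2$.

**Lemma 2.** *From an SVL instance one can compute in polynomial time numbers $\eta\in(0,1)$ and $M\ge1$, a linear function $\ell_0$, and a polynomial-time procedure that evaluates a $C^1$ map $\Phi:\mathbb R^3\to\mathbb R^3$ and its Jacobian at rational points. On $[-3,3]^3$, $M$ bounds $\Phi$, $\Phi'$ and the Lipschitz constant of $\Phi'$. Moreover:*

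*(a) $\Phi(u)=Du$ on a neighborhood of $\{\|u\|_\infty\ge1/2\}$, where $D$ is diagonal with entries at least $\eta$.*

*(b) At each $u$, either the smallest singular value of $\Phi'(u)$ is at least $\eta$, or $\|\Phi'(u)^T\Phi(u)\|\ge\eta$.*

*(c) If $\|\Phi(u)\|\le\eta$, then $|\ell_0(u)-\nu|\le1/4$. Here $\nu$ is a nonnegative integer of polynomial bit length from which $v_{T_0}$ can be read.*

*Proof.* We first make the line reversible by Bennett's pebbling [12], as in [1, 14]. Repeating the last string, assume that $T_0=2^a$. Position $0$ is always marked. A move marks or unmarks position $i+1$, and is allowed when $i$ is marked.

To mark the end of an interval, recursively mark its midpoint, mark its end, and unmark its midpoint. This takes $3^a$ moves and at most $a+1$ additional marks. The marked set after $j$ moves is computable from the ternary digits of $j$.

Let the integer $\nu_{j+2}$ encode the strings at the marked nonzero positions after $j$ moves, with $0$ encoding the empty list. Put $T=3^a+2$, $\nu_i=0$ for $i\le2$, and $\nu_{T+i}=\nu_{T-i}$. Given $i$ and an integer $w$, we can decide with $V$ whether $w=\nu_i$. If so, we can compute $\nu_{i-1}$ and $\nu_{i+1}$ with $S$. Set $\nu=\nu_T$.

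Define a plane curve $\gamma=(\gamma_0,\gamma_1)$ as follows. For $|s-i|\le1/2$, the coordinate of $\gamma(s)$ with index $i \bmod 2$ equals $\nu_i$. The other coordinate equals
$$\nu_{i-1}+\theta(s-i+\tfrac12)(\nu_{i+1}-\nu_{i-1}).$$
This curve has a Lipschitz derivative and vanishes outside $[3/2,\,2T]$.

Let $b(s)=T\,\theta(1-|s-T|/(3T))$, so that $b(T)=T$ and $|b'|\le1/2$. For $(s,z)\in\mathbb R\times\mathbb R^2$, write $e=z-\gamma(s)$ and define
$$F(s,z)=\Big(s-b(s)\,\theta(1-16\|e\|^2),\ \ \delta\,\big[z-\theta(2-16\|e\|^2)\,\gamma(s)\big]\Big),$$
where $\delta\in(0,1/2)$ is chosen below.

To evaluate $F$ and $F'$, find $i$ with $|s-i|\le1/2$ and round $z_{i\bmod2}$ to a nearest integer. If the result is not $\nu_i$, then $\|e\|\ge1/2$, and $F=(s,\delta z)$ near the point. Otherwise $\gamma(s)$ and $\gamma'(s)$ can be computed. We distinguish two regions.

*Region 1: $\|e\|\le1/4$ or $|s|\le1$.* The second block of $F$ and its derivative agree with those of $\delta e$. In the coordinates $(s,e)$, the Jacobian is triangular, with diagonal entries at least $1/2,\delta,\delta$. Hence $\|F'(s,z)^{-1}\|\le C/\delta$.

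*Region 2: $\|e\|>1/4$ and $|s|>1$.* The first component of $F$ is $s$, so the $s$-derivative of $\frac12\|F\|^2$ differs from $s$ by at most $C\delta^2$. Choose $\delta$ with $C\delta^2\le1/2$. Then $\|F'^TF\|\ge1/2$.

A point with $\|F\|\le\eta<1$ lies in Region 1. There,
$$\|e\|\le\eta/\delta,\qquad |s-T|\le2|s-b(s)|\le2\eta+48T\|e\|^2.$$
For small $\eta$ this gives $|s-T|<1/2$ and $|z_{T\bmod2}-\nu|\le1/4$.

Finally, $F=(s,\delta z)$ outside a cube of radius $C$. Take $R>2C$ and $\Phi(u)=F(Ru)$, let $\ell_0(u)$ be the coordinate $z_{T\bmod 2}$ of $Ru$, and decrease $\eta$ as needed. □

**Lemma 3.** *Given $\Phi$ as in Lemma 2 and a rational $\varepsilon>0$, one can construct in polynomial time a straight-line program with rational constants whose output $\tilde\Phi$ satisfies*
$$\|\tilde\Phi-\Phi\|\le\varepsilon,\qquad\|\tilde\Phi'-\Phi'\|\le\varepsilon\qquad\text{on }[-2,2]^3.$$
*On this cube, all gates are bounded by a computable number of polynomial bit length.*

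*Proof.* On $[0,1]$, the polynomial $\theta$ satisfies $\theta(1-x)=1-\theta(x)$, $\theta(x)\le3x^2$ and $\theta'(x)\le6x$. On $[1/4,3/4]$ it multiplies the distance to $1/2$ by at least $11/8$.

So, for $\alpha\le1/8$ and $A\ge1$, an iterate of order $\log_2A+O(\log(1/\alpha))$ is a *switch* in the following sense. It maps $[0,1]$ into itself. When $|x-1/2|\ge\alpha$, its value is within $2^{-A}$ of the endpoint nearest to $x$, and its derivative is at most $2^{-A}$. For $\alpha=1/8$, its derivative is $O(A)$ throughout $[0,1]$.

Let $h=2^{-k}$. For a coordinate $x\in[-2,2]$ and $e\in\{0,1\}$, put $\xi_e=(x+3)/8+eh/2$. Call $e$ *safe* if $\operatorname{dist}(\xi_e,h\mathbb Z)\ge h/8$. In that case, for $1\le j\le k$, the number $\sin(2^j\pi\xi_e)$ has modulus at least $h/2$, and its sign determines the $j$-th binary digit of $\xi_e$.

These sines, and $\cos(2\pi\xi_0/h)$, have $C^1$ approximations of exponential accuracy by programs of polynomial size. It suffices to take a Taylor polynomial of $\exp(\mathrm i\pi\xi_e)$ with rounded coefficients and square it repeatedly.

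Apply switches with $\alpha=h/16$ to the approximations of $\frac12-\frac14\sin(2^j\pi\xi_e)$. We obtain polynomials with values in $[0,1]$. When $e$ is safe, they are exponentially close to the digits and have exponentially small derivatives.

Apply a switch with $\alpha=1/8$ and parameter $A$ to the approximation of $\frac12+\frac14\cos(2\pi\xi_0/h)$. Call the result $\psi_1$, and put $\psi_0=1-\psi_1$. Then $|\psi_e'|=O(A/h)$. If $e$ is not safe, then $|\psi_e|+|\psi_e'|=O(2^{-A}/h)$.

For each $e\in\{0,1\}^3$, the digits of the three coordinates identify a grid cell. A Boolean circuit of polynomial size computes from them, with accuracy $h^2$, the coefficients of the linearization of $\Phi$ at a corner of that cell. Replace its negations by $1-x$ and its conjunctions by $xy$, and feed it the approximate digits. Values stay in $[0,1]$, and errors and derivatives at most double at each gate.

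Evaluating the linearization with these coefficients gives a polynomial map $Q_e(u)$. Take the digit switches accurate enough relative to the size of the circuit. Then, when all three components of $e$ are safe,
$$\|Q_e-\Phi\|=O(Mh^2),\qquad\|Q_e'-\Phi'\|=O(Mh).$$
Everywhere on the cube, $Q_e$ and $Q_e'$ have a bound of polynomial bit length that does not depend on $A$.

Define
$$\tilde\Phi(u)=\sum_{e\in\{0,1\}^3}\psi_{e_1}(u_1)\psi_{e_2}(u_2)\psi_{e_3}(u_3)\,Q_e(u).$$
The weights add up to $1$, so $\tilde\Phi-\Phi$ is the same combination of the maps $Q_e-\Phi$. Choose $A$, polynomial in $k$ and the input length, so that the terms with an unsafe component and their derivatives are at most $h$. The $C^1$ error is then $O(AM2^{-k})$, which is at most $\varepsilon$ for a polynomially bounded $k$. □

**Lemma 4.** *From an SVL instance one can compute in polynomial time a polynomial $P\ge0$ of degree six, with positive definite leading form, such that every critical point of $P$ is a zero. The variables of $P$ include $u\in\mathbb R^3$, and $|\ell_0(u)-\nu|\le1/4$ at every zero.*

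*Proof.* Apply Lemma 3 with $\varepsilon=\eta/(20M)$. After scaling, the gates have the form $w_j=\pi_j(u,w_1,\dots,w_{j-1})$ with $\deg\pi_j\le2$. Their true values $\bar w_j(u)$ are bounded by $1/4$ on $[-2,2]^3$, and $\tilde\Phi=\Lambda\bar w$ for a matrix $\Lambda$. Put
$$\xi=(u,w),\qquad\varphi(\xi)=(\Lambda w,\ w-\pi(u,w)).$$

For each coordinate $\xi_i=\xi_{i,0}$, introduce variables $\xi_{i,1},\dots,\xi_{i,m}$. Define
$$\Psi_i=\varphi_i(\xi)+\xi_{i,m}^3,\qquad r_{i,l}=\xi_{i,l}^3-\xi_{i,l+1}\quad(0\le l<m),$$
$$P=\sum_iW_i\Psi_i^2+W'\sum_{i,l}r_{i,l}^2,$$
where $W_i=1$ for $i\le3$ and $W_i=W$ otherwise. The leading form of $P$ is a positive combination of the sixth powers of all its variables.

We take $W$, then $m$, then $W'$ sufficiently large. The constants $C$ below are independent of these three. All requirements are met with $m$, $\log W$ and $\log W'$ polynomially bounded.

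Fix a critical point. Put $\mu_i=W_i\Psi_i$ and $\Pi_i=\prod_{l=0}^m3\xi_{i,l}^2\ge0$. The stationarity equations are

$$W'r_{i,l}=\mu_i\prod_{j>l}3\xi_{i,j}^2,\qquad(\operatorname{diag}\Pi+\varphi'(\xi))^T\mu=0.\tag{6}$$

We first observe that

$$|\Psi_i|\le|\varphi_i|+1+\Pi_i^{3/2}.\tag{7}$$

Indeed, suppose that $|\Psi_i|>|\varphi_i|+1$. Then $\xi_{i,m}$ has the sign of $\mu_i$ and modulus greater than $1$. By (6), $\mu_ir_{i,l}\ge0$, so the same is true of every $\xi_{i,l}$, by backward induction. Hence $\Pi_i\ge\xi_{i,m}^2$, and (7) follows.

*The point lies in a fixed cube.* Suppose that $X=\|\xi\|_\infty\ge2$. By (6), $\Pi_i|\mu_i|\le CX\|\mu\|_\infty$ for all $i$. Applying this and (7) to a largest component of $\mu$, we get $\|\mu\|_\infty\le CWX^2$.

Now choose $i$ with $|\xi_i|=X$. Then
$$3X^2W'|r_{i,0}|=\Pi_i|\mu_i|\le CWX^3,$$
so $|r_{i,0}|\le X$ if $W'\ge CW$. Since $r_{i,l-1}=3\xi_{i,l}^2r_{i,l}$, induction gives $|r_{i,l}|\le X$ and
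$$|\xi_{i,l+1}|\ge|\xi_{i,l}|^3-X\ge\xi_{i,l}^2.$$
Thus $|\xi_{i,m}|\ge X^{2^m}$. For large $m$, this contradicts $|\xi_{i,m}|^3\le|\Psi_i|+|\varphi_i|\le CWX^2$. So $\|\xi\|_\infty<2$.

*The residuals are small.* Split $\mu=(\mu^u,\mu^w)$. Put $U=\operatorname{diag}(\Pi_1,\Pi_2,\Pi_3)$ and $\Delta=\operatorname{diag}(1+\Pi_i)_{i>3}$. Let $\pi_u$ and $\pi_w$ be the partial Jacobians of $\pi$. By (6),
$$U\mu^u=\pi_u^T\mu^w,\qquad(\Delta-\pi_w)^T\mu^w=-\Lambda^T\mu^u.$$
The matrix $\pi_w$ is strictly triangular and the diagonal entries of $\Delta$ are at least $1$, so $\|(\Delta-\pi_w)^{-1}\|\le C$. With $Z=\Lambda(\Delta-\pi_w)^{-1}\pi_u$, we obtain

$$\|\mu^w\|\le C\|\mu^u\|,\qquad(U+Z)^T\mu^u=0,\qquad\|Z\|\le C.\tag{8}$$

If $\mu^u\ne0$, the index of a largest component has $\Pi_i\le C$ by (8), and then (7) gives $\|\mu^u\|\le C$. So in all cases $\|\mu\|\le C$ and $|\xi_{i,m}|\le C$. Moreover, $|\Psi_i|\le C/W$ for $i>3$.

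For large $W'$, backward induction in (6) gives $|\xi_{i,l}|\le C$ and $|r_{i,l}|\le C(3C^2)^m/W'$. Put $q=3^{m+1}$. Errors are amplified by a factor at most $C^{O(m)}$ along each chain. So we can ensure that

$$|\xi_{i,m}^3-\xi_i^q|+|\Pi_i-q\xi_i^{q-1}|\le1/W,\qquad q2^{1-q}\le1/W.\tag{9}$$

*The gates are nearly correct.* We now have $|w_j+w_j^q-\pi_j|\le C/W$. Since $q$ is odd, $|w_j|\le|w_j+w_j^q|$. For large $W$, induction on $j$ gives first $|w_j|\le1/2$, then $|w_j^q|\le1/W$, and then $|w_j-\bar w_j(u)|\le C/W$.

By (9), $\|\Delta-\mathrm{Id}\|\le2/W$. By the chain rule, $\tilde\Phi'=\Lambda(\mathrm{Id}-\pi_w)^{-1}\pi_u$ at the true gate values. Hence, for large $W$, the vector $\mu^u$ and the matrix $U+Z$ are within $3\varepsilon$ of

$$\Phi(u)+(u_i^q)_{i\le3}\qquad\text{and}\qquad\Phi'(u)+\operatorname{diag}(qu_i^{q-1}),\tag{10}$$

respectively.

*The point is a zero.* Suppose that $\|u\|_\infty\ge1/2$. By Lemma 2(a), the matrix in (10) is diagonal with entries at least $\eta$. So $U+Z$ is nonsingular, and $\mu^u=0$ by (8). But the vector in (10) has norm at least $\eta/2>3\varepsilon$, a contradiction.

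Therefore $\|u\|_\infty<1/2$. By (9), $\mu^u$ and $U+Z$ are within $4\varepsilon$ of $\Phi(u)$ and $\Phi'(u)$. By (8),
$$\|\Phi'(u)^T\Phi(u)\|\le12M\varepsilon<\eta.$$
Lemma 2(b) now shows that $U+Z$ is nonsingular. Thus $\mu=0$ by (8), and $P=0$ by (6). Also $\|\Phi(u)\|\le4\varepsilon<\eta$, so Lemma 2(c) applies. Since every zero of $P\ge0$ is a critical point, the proof is complete. □

The last lemma turns this global property into a local one.

**Lemma 5.** *Let $P\ge0$ be a polynomial of degree six with positive definite leading form, all of whose critical points are zeros. Let $\ell$ be affine, and define the polynomial*
$$G(t,y)=t^{30}\,\big[P(y/t^5)-t\,\ell(y/t^5)\big].$$
*Consider the problem*

$$\text{Minimize }-t\quad\text{subject to}\quad G(t,y)\le0,\quad-t\le0,\quad\pm y_i-t^3\le0\ \text{ for all }i.\tag{11}$$

*If $\ell<0$ at all zeros of $P$, the origin is an isolated feasible point. If $\ell>0$ at all zeros of $P$, the origin satisfies CCP and is not an AKKT point.*

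*Proof.* Put $P_t=P-t\ell$. In the first case there is $c>0$ with $P(z)\ge c(1+\|z\|)$ on $\{\ell\ge0\}$. So $P_t>0$ everywhere for small $t>0$. For $t=0$, the constraints force $y=0$. This proves the first claim.

In the second case, for $t\ne0$ and $z=y/t^5$, we have
$$\nabla_yG=t^{25}\nabla P_t(z),\qquad\partial_tG=t^{29}E_t(z),\qquad E_t=30P-31t\ell-5z^T\nabla P_t.$$
We claim that there is $M_1$ such that, for all $z$ and all small $t\ne0$,

$$\operatorname{sign}(t)\,E_t(z)\le M_1\|\nabla P_t(z)\|.\tag{12}$$

By Euler's identity, $E_t$ has degree at most five in $z$, while $\|\nabla P_t(z)\|\ge c\|z\|^5$ for large $z$. So (12) holds outside a ball. On a compact set without zeros of $P$, it holds because $\nabla P$ does not vanish.

Near the compact zero set, we have $\ell\ge c>0$. By Łojasiewicz's gradient inequality [19], for any $\omega>0$ there is a neighborhood of this set on which $P\le\omega\|\nabla P\|$. There,
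$$\operatorname{sign}(t)\,E_t\le(30\omega+5\|z\|)\|\nabla P_t\|+(30\omega\|\nabla\ell\|-31c)\,|t|.$$
Taking $\omega$ small proves (12).

Consequently $\partial_tG\le M_1t^4\|\nabla_yG\|$ near the origin. This includes $t=0$, where $\partial_tG=0$. So at each nearby point there is a direction $(1,v)$, with $\|v\|\le M_1t^4$, along which the derivative of $G$ is nonpositive. The derivatives of the other constraints along it are $-1$ and $\pm v_i-3t^2$. These are also nonpositive for small $t$.

These directions tend to $(1,0)$ as the point tends to the origin. So every vector in $K^*$ has a nonpositive first component. But $K(0)$ is exactly the set of vectors with a nonpositive first component. Hence $K^*=K(0)$, and $-\nabla f=(1,0)\notin K^*$. □

*Proof of Theorem 3.* Construct $P$ by Lemma 4. For an integer $j$, query problem (11) with $\ell=\ell_0-j-\frac12$. By Lemma 5, the oracle must accept if $\nu\le j$ and must reject if $\nu>j$. Bisection finds $\nu$, and hence $v_{T_0}$. □

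**Remark.** By the reductions in [16], a polynomial-time algorithm for SVL would also solve parity games and simple stochastic games in polynomial time. So a polynomial-time condition as sharp as AGP would have these consequences as well.

For weaker constraint qualifications, the price is easier to determine. Recall that Abadie's qualification requires the tangent cone to equal the linearized cone, and Guignard's requires their polars to be equal.

**Theorem 4.** *The existential theory of the reals reduces in polynomial time to the complement of every necessary condition that reaches Abadie's qualification. Conversely, some necessary condition that reaches Guignard's qualification has its complement in $\exists\mathbb R$.*

*Proof.* Local minimality reaches Guignard's qualification. Its failure means that there is a better feasible point within the radius $\rho$ used in Theorem 2. This is an existential statement of polynomial length.

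It is $\exists\mathbb R$-complete to decide whether quadratic polynomials $q_j$ have a common zero in the unit ball [24]. Adding the equation of a sphere with a slack variable, we may replace the ball by the cube $\|z\|_\infty\le1$. Minimize $-t$ subject to
$$t\ge0,\qquad\pm y_i\le t^2,\qquad t^4q_j(y/t^2)=0.$$
The linearized cone at the origin is the ray $\{t\ge0,\ y=0\}$. If there is a common zero $z$ in the cube, the feasible arc $(t,t^2z)$ shows that Abadie's qualification holds and KKT fails. Otherwise the origin is the only feasible point. □

One would like to base Corollary 4 on P $\ne$ NP. The theorem of Martínez and Svaiter is itself an obstacle to doing so. Below, AGP is taken with the parameter $\gamma=0$ of [20]. That is, the KKT residual tends to zero along a sequence $x^k\to x^*$, with inequality multipliers allowed only where $g_i(x^k)\ge0$.

**Theorem 5.** *Suppose that a polynomial-time algorithm decides a language $Y$ correctly whenever its oracle is a necessary condition that implies AGP. Then $Y$ and its complement belong to $\exists\mathbb R$. In particular, $Y$ is not NP-hard unless $\mathrm{coNP}\subset\exists\mathbb R$.*

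*Proof.* Failure of local minimality is in $\exists\mathbb R$, as just shown. So is AGP. Indeed, consider the numbers $\varepsilon>0$ for which some point within $\varepsilon$ of $x^*$ has residual below $\varepsilon$. They form an existentially defined interval, unbounded above. By Lemma 1, it suffices to test one small $\varepsilon$.

By [20, Theorem 1], every instance has at least one of these two properties. Simulate the algorithm nondeterministically, giving equal answers to equal queries. Require a real certificate of AGP for each positive answer, and one of nonminimality for each negative answer. At least one such simulation exists.

In any such simulation, the answers agree with the necessary condition formed by all local minimizers and the positively answered queries. This condition implies AGP, so the output is correct. Thus both membership and nonmembership in $Y$ have real certificates verifiable with polynomially many arithmetic operations and comparisons. Both therefore belong to $\exists\mathbb R$. □

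## 5 Conclusions

Weak constraint qualifications are usually compared by logical implication. For polynomial programs with rational data, we have compared them by the cost of the cheapest necessary condition that reaches them. Mangasarian-Fromovitz needs only linear programming, and CRSC needs randomized polynomial time. The error bound costs exactly PosSLP. Cone continuity costs at least SVL. The qualifications of Abadie and Guignard cost exactly the existential theory of the reals.

This gives two answers to the request in [20] for sharp approximations to the set of minimizers. There is one that is strictly sharper than Fritz-John, reaches the error bound, is sufficient for convex polynomial problems, and takes polynomially many exact operations to check. However, if SVL is hard, every one that is contained in the set of AGP points is intractable in the bit model.

These results concern exact tests at a given point. They do not diminish AGP as a stopping criterion, and the algorithm of Theorem 2 uses numbers too small for ordinary floating-point arithmetic. We have not proved that SVL remains hard in the presence of a PosSLP oracle. The exact prices of cone continuity and of quasinormality remain to be determined.
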